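# Grouping Words by Entropy with a Frequency-Sensitive Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing each word of a text by one of $C$ group labels shrinks the vocabulary, and the unigram entropy of the labels measures how much information survives. Chubarian et al. (2021) approximate the maximum entropy within a factor of about $1/4$. We give a deterministic polynomial-time algorithm with ratio $1-O(1/(C\log C))$ and additive error $O(1/C)$ on every input. Our main contribution is that the error also falls quadratically with the word frequencies. If the largest frequency $F$ is at most $1/C$, the error is $O(CF^2\log^2 C)$. Unless P = NP, no polynomial-time algorithm guarantees error $C^{1-\eta}F^2$ on such inputs for any fixed $\eta>0$. The proof rests on a new rounding theorem for smooth convex load balancing on identical machines.

## 1 Introduction

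A grouping maps a large vocabulary onto a small set of labels. Chubarian et al. (2021) use groupings to simplify the input of NLP models, and they choose the grouping by maximizing the entropy of the label frequencies. Their main theorem gives a $\frac{C-1}{4C+4\varepsilon C}$-approximation. The problem is strongly NP-hard (Cicalese et al., 2018), so efficient algorithms must be expected to lose something.

A small example suggests the right unit for this loss. Suppose all groups have frequency $1/C$, and we move one word of frequency $F\ll 1/C$ to another group. The entropy drops by about $CF^2$. A method that errs by one word in every group therefore loses about $C^2F^2$. This leads to our question:

*"Can an efficient algorithm lose only a few words' worth of entropy in total, however many groups there are?"*

We show that $O(\log^2 C)$ words' worth is enough when no frequency exceeds $1/C$. More frequent words can be set aside exactly.

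The obstacle is that a group may contain very many words. Standard methods round each frequency, and the errors add up inside a group. We instead cut each group into a tree of bundles in which every node has at most six children. Bundles at the same depth differ by only a few words' weight, even when they come from different groups. We can then round one layer at a time and reassemble the pieces.

Our results are the following.

1. *Algorithm.* We compute a grouping with additive error $O(1/C)$ on all inputs, and $O(CF^2\log^2C)$ when the largest frequency satisfies $F\le 1/C$ (§3).
2. *Rounding theorem.* For convex costs with bounded slope and curvature, we balance items of size at most $1$ among $m$ identical groups with total additive error $O(\log^2(2+m))$ (§4).
3. *Hardness.* Unless P = NP, the bound for $F\le 1/C$ cannot be improved by any factor $C^{\eta}$ with fixed $\eta>0$ (§5).

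## 2 Related work

Cicalese et al. (2018) study the same objective as the entropy of a function of a random variable. Huffman merging gives them additive error $0.0861$ bits and ratio $10/11$, which is already stronger than $1/4$.

The problem is also a case of load balancing on identical machines. General approximation schemes exist for such problems, with running time at least exponential in $1/\varepsilon$ (Alon et al., 1998; Jansen et al., 2016). The closest work is that of Chen et al. (2021), who minimize the sum of $q$-th powers of the loads. They obtain relative error $\varepsilon$ in time $2^{\tilde O(\sqrt{1/\varepsilon})}+n^{O(1)}$, and relative error $O(\log^2C/C)$ in polynomial time on $C$ machines. Neither bound improves when the items are small. For integer $q\ge2$, our Corollary 1 removes the logarithms from the second bound and makes it shrink with the item sizes.

Additive schemes measure error in units of the largest item (Buchem et al., 2021; Inoue and Kobayashi, 2022; Jansen et al., 2026). For makespan, an error of $\varepsilon$ items takes time $n^{O(1/\varepsilon)}$ or $2^{2^{O(1/\varepsilon)}}n^{O(1)}$ in these works. Our guarantee corresponds to a root-mean-square error of about $\log C/\sqrt C$ items per group, where those time bounds are superpolynomial. On the other hand, the makespan schemes control every group, while we control the sum of the costs.

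We borrow several ideas.

- Setting heavy items aside appears in Alon et al. (1998) and Cicalese et al. (2018).
- Our linear program is the arc-flow model of Valério de Carvalho (1999).
- Rounding by repeated halving follows Lovász et al. (1986).
- Lemma 7 is a standard iterated rounding argument in the manner of Karmarkar and Karp (1982) and Bohus (1990). Eisenbrand et al. (2011) connect such discrepancy bounds with packing.
- Our trees extend the two-stage containers of Hoberg and Rothvoss (2017) to many stages.
- Ordering items against loads to cancel a first-order error term appears in Chen et al. (2021).

## 3 Algorithm for Maximum Entropy Grouping

### 3.1 Setting

The vocabulary has $n$ words with rational relative frequencies $F_1\ge\dots\ge F_n>0$ that sum to $1$. We assume $2\le C<n$, since the other cases are trivial. A grouping $\gamma$ assigns every word to one of $C$ groups. If $c_i$ is the total frequency of group $i$, the unigram entropy is

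$$H(\gamma)=-\sum_{i=1}^C c_i\log c_i .$$

Logarithms are natural, and $H^*$ is the maximum of $H$.

For $0\le r<C$ let $\lambda_r=(F_{r+1}+\dots+F_n)/(C-r)$. Let $k$ be the least index with $F_{k+1}\le\lambda_k$. It exists because $r=C-1$ qualifies. The first $k$ words are *heavy* and the others are *light*. Define

$$\lambda=\lambda_k,\qquad \rho=F_{k+1}/\lambda\in(0,1],\qquad \ell=\log\bigl(2+\min\{C,1/\rho\}\bigr).$$

For $r<k$ we have $F_{r+1}>\lambda_r$, and hence $\lambda_{r+1}<\lambda_r$. So $\lambda\le 1/C$, and every heavy word has frequency above $\lambda$. If $F_1\le 1/C$, then $k=0$, $\lambda=1/C$ and $\rho=CF_1$.

### 3.2 The algorithm

We first solve a highly replicated instance by linear programming. We then halve the number of copies until one is left.

**Algorithm 1** Halving

```
Input:  two copies of each item, assigned to 2M groups
Output: one copy of each item, assigned to M groups
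1: Compress the bulk of each group into two anchors        (Lemma 5)
2: Cut each group into a tree and sort the layers          (Lemma 6)
3: Select half of the nodes of each layer                  (Lemma 7)
4: Match children of selected nodes to selected nodes      (Lemma 8)
5: Grow a group from each selected root along the matching
6: Unpack the anchors and return the groups
```

**Algorithm 2** Entropy Grouping

```
Input:  frequencies F_1, ..., F_n and the number of groups C
Output: a grouping
1: Give each heavy word its own group
2: Scale the light frequencies and round them to a grid
3: Assign 2^h copies of them to 2^h (C-k) groups           (Lemma 3)
4: Apply Algorithm 1 h times                               (Lemma 4)
5: Restore the true frequencies and stabilize              (Lemma 1)
```

**Theorem 1.** *There is an absolute constant $K$ such that Algorithm 2 runs in deterministic polynomial time and returns a grouping $\gamma$ with*

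$$H(\gamma)\ge H^*-K\lambda\rho^2\ell^2
\qquad\text{and}\qquad
H(\gamma)\ge\Bigl(1-\frac{2K\rho^2\ell^2}{C\log C}\Bigr)H^* .$$

Since $\rho\ell\le\rho(1+1/\rho)\le2$, the additive error is always $O(1/C)$ and the ratio is always $1-O(1/(C\log C))$. If $F_1\le1/C$, the error is $O(CF_1^2\log^2C)$. For instance, if all frequencies are $O(1/n)$ and $C\approx\sqrt n$, the error is $O(\log^2C/C^3)$.

## 4 Entropy Maximization as Convex Load Balancing

An *instance* consists of items with rational sizes in $(0,1]$ and a number of groups. In an assignment, the *load* $L_i$ is the total size in group $i$, and the *cost* is $\sum_i\psi(L_i)$. We write $\mu$ for the mean load and OPT for the least cost.

We call $\psi:\mathbb R\to\mathbb R$ *admissible* if it is convex, differentiable, given as a piecewise polynomial with rational data, and satisfies

$$|\psi'(x)|\le1,\qquad|\psi'(x)-\psi'(y)|\le|x-y|\qquad\text{for all }x,y.$$

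**Theorem 2.** *Given an admissible $\psi$ and an instance with $m$ groups and mean load $\mu$, one can compute an assignment of cost at most*

$$\mathrm{OPT}+O\bigl(\log^2(2+\min\{m,\mu\})\bigr)$$

*in deterministic time polynomial in $m$ and the input length.*

We use four lemmas, all proved in Appendix B. Some items may be declared fixed, and the others are *ordinary*. In this section all items are ordinary. An assignment is *stable* if $L_i-p\le L_{\min}$ for every ordinary item of size $p$ in group $i$, where $L_{\min}$ is the least load.

**Lemma 1.** *By moving only ordinary items, any assignment can be made stable in polynomial time without increasing $\sum_i\psi(L_i)$ for any convex $\psi$.*

**Lemma 2.** *(a) Every maximum-entropy grouping is stable and puts each heavy word alone in its group. (b) If sizes are at most $1$ and $\mu\ge1$, then all loads of a stable assignment lie in $J=[\max\{\mu/2,\mu-1\},\,\mu+1]$.*

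A *grid instance* has sizes in $\{1/Q,2/Q,\dots,1\}$. For grid instances, "polynomial" allows polynomial dependence on $Q$ and on the number of groups. The instance $N\cdot\mathcal I$ has $N$ copies of each item of $\mathcal I$ and $N$ times as many groups. In the next two lemmas $\psi$ is admissible.

**Lemma 3.** *For a grid instance $\mathcal I$, one can compute in polynomial time a polynomially bounded $N=2^h$ and an assignment of $N\cdot\mathcal I$ of cost at most $N(\mathrm{OPT}(\mathcal I)+2)$.*

**Lemma 4 (Halving).** *Let $\mathcal I$ be a grid instance with $M$ groups and mean load $\mu$. From an assignment of $2\cdot\mathcal I$ of cost $W$, Algorithm 1 computes in polynomial time an assignment of $\mathcal I$ of cost at most*

$$W/2+O\bigl(\log^2(2+\min\{M,\mu\})\bigr).$$

Lemma 4 is the core of the paper. Its first step reduces the mean load to $\nu\le\min\{\mu,4M^3+3\}$. After that, rounding the trees at depth $d$ costs $O(d)$, and this cost is damped geometrically beyond depth $O(\log(2+\nu))$.

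*Proof of Theorem 2.* Let $Q$ be the number of items, and round all sizes down to multiples of $1/Q$. The total change in size is at most $1$, so the cost of any assignment changes by at most $1$. Items rounded to zero are put aside and placed arbitrarily at the end. Call the resulting grid instance $\mathcal I$. Its mean load is at most $\mu$.

Apply Lemma 3, and then apply Lemma 4 $h$ times. Let $W_s$ be the cost of the assignment obtained for $2^s\cdot\mathcal I$. Then

$$\frac{W_s}{2^s}\le\frac{W_{s+1}}{2^{s+1}}+2^{-s}\,O\Bigl(\bigl(s+\log(2+\min\{m,\mu\})\bigr)^2\Bigr).$$

Summing over $0\le s<h$ and using $W_h/2^h\le\mathrm{OPT}(\mathcal I)+2$ proves the bound. All the instances have polynomial size. $\square$

*Proof of Theorem 1.* By Lemma 2(a), it suffices to distribute the light words among $m=C-k$ groups. Give word $w$ the size $F_w/F_{k+1}$. The mean load is $\mu=1/\rho\ge1$, and $c_i=\rho\lambda L_i$. Define

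$$f(x)=\mu\bigl(x\log(x/\mu)-x+\mu\bigr).$$

Since $\sum_iL_i=m\mu$, we have

$$H(\gamma)=-\sum_{w\le k}F_w\log F_w-m\lambda\log\lambda-\lambda\rho^2\sum_{i=1}^mf(L_i).\tag{1}$$

We now replace $f$ by an admissible cost. We have $f(\mu)=f'(\mu)=0$, and on $J\subseteq[\mu/2,2\mu]$,

$$f''(x)=\frac\mu x=\frac12\sum_{r\ge0}\Bigl(1-\frac x{2\mu}\Bigr)^r,\qquad 0\le1-\frac x{2\mu}\le\frac34 .$$

Choose a positive integer $R=O(\log(2m))$ with $(3/4)^R\le1/m$. Let $g$ be the continuously differentiable function with $g(\mu)=g'(\mu)=0$ whose second derivative is this series truncated to $r<R$ on $J$, and zero outside $J$. Then $0\le g''\le2$. Since $|x-\mu|\le1$ on $J$, we get $|g'|\le2$ everywhere and $|g-f|\le1/m$ on $J$. In particular $\psi=g/2$ is admissible.

Apply Theorem 2 and then Lemma 1. By Lemma 2, both the resulting loads $L_i$ and the loads $L_i^*$ of an optimal grouping lie in $J$. Hence

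$$\sum_if(L_i)\le\sum_ig(L_i)+1\le\sum_ig(L_i^*)+O(\ell^2)\le\sum_if(L_i^*)+O(\ell^2).$$

Together with (1), this is the additive bound.

By Lemma 2, every group of an optimal grouping has frequency at least $\lambda/2$. Its distribution is therefore a mixture in which the uniform distribution has weight $C\lambda/2$. Concavity of entropy gives $H^*\ge(C\lambda/2)\log C$, and the ratio follows. $\square$

**Corollary 1.** *Fix an integer $q\ge2$. In the setting of §3.1, the sum $\sum_ic_i^q$ can be minimized within a factor $1+O_q(\rho^2\ell^2/C)$ in polynomial time.*

*Proof.* The proof of Lemma 2(a) uses only strict convexity, so it applies here too. Repeat the argument above with

$$f(x)=\mu^{2-q}\bigl(x^q-\mu^q-q\mu^{q-1}(x-\mu)\bigr).$$

This is a polynomial with $0\le f''=O_q(1)$ on $J$. Its tangent-line extension outside $J$ becomes admissible after division by a constant depending on $q$. In units of $F_{k+1}^q$, the objective is a constant plus $\mu^{q-2}\sum_if(L_i)$, and it is at least $C\mu^q$. The relative error is thus $O_q(\ell^2/(C\mu^2))$. $\square$

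## 5 Hardness

The bound of Theorem 1 is optimal up to a factor $C^{o(1)}$ at every polynomial scale of $\rho$, unless P = NP.

**Theorem 3.** *Fix rationals $\eta>0$ and $a\ge0$. Unless P = NP, no polynomial-time algorithm guarantees $H(\gamma)\ge H^*-\rho^2/C^{1+\eta}$, even for inputs with no heavy words, with $\rho=2/(2\lceil C^a\rceil+1)$, and with $C$ above any fixed constant.*

*Proof.* We pad the reduction of Cicalese et al. (2018). In 3-Partition we are given $3z$ integers in $(B/4,B/2)$ with sum $zB$, and we must decide whether they split into $z$ triples of sum $B$. This is NP-hard even for unary input (Garey and Johnson, 1979).

Choose a sufficiently large, polynomially bounded $C\ge z$ with $C^\eta>8B^2$, and let $T=\lceil C^a\rceil$. Create words whose counts are the given integers, $C-z$ words of count $B$, and $TC$ words of count $2B$. The mean count per group is $S=(2T+1)B$. No word is heavy, and $\rho=2B/S$ has the stated value.

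Suppose all groups have count $S$. No group holds more than $T$ words of count $2B$, so each holds exactly $T$. The rest of each group is one word of count $B$ or a triple of sum $B$. Conversely, a 3-partition gives such a grouping. So $H^*=\log C$ exactly on yes-instances.

In any grouping with unequal counts, some group has count at most $S-1$. The function $\varphi(x)=x\log x-x+1$ is nonnegative, and it is at least $(1-x)^2/2$ on $[0,1]$. Therefore

$$\log C-H(\gamma)=\frac1C\sum_i\varphi(Cc_i)\ge\frac1{2CS^2}=\frac{\rho^2}{8B^2C}>\frac{\rho^2}{C^{1+\eta}} .$$

An algorithm with the stated guarantee would thus return equal counts exactly on yes-instances. $\square$

## 6 Conclusion

Maximum-entropy grouping can be solved in polynomial time with additive error $O(\rho^2\ell^2/C)$, and unless P = NP no fixed power of $C$ can be saved. The gain over $O(1/C)$ requires the light words to be small compared with a group. We do not know whether the factor $\ell^2$ is needed. We have not optimized the degree of the running time or evaluated the groupings on NLP tasks.

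## References

N. Alon, Y. Azar, G. J. Woeginger, and T. Yadid. 1998. Approximation schemes for scheduling on parallel machines. *Journal of Scheduling*.

G. Bohus. 1990. On the discrepancy of 3 permutations. *Random Structures & Algorithms*.

M. Buchem, L. Rohwedder, T. Vredeveld, and A. Wiese. 2021. Additive approximation schemes for load balancing problems. In *ICALP*. arXiv:2007.09333.

L. Chen, L. Tao, and J. Verschae. 2021. Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$. arXiv:2107.06261.

K. Chubarian, A. R. Khan, A. Sidiropoulos, and J. Xu. 2021. Grouping words with semantic diversity. In *NAACL*.

F. Cicalese, L. Gargano, and U. Vaccaro. 2018. Bounds on the entropy of a function of a random variable and their applications. *IEEE Transactions on Information Theory*. arXiv:1712.07906.

F. Eisenbrand, D. Pálvölgyi, and T. Rothvoß. 2011. Bin packing via discrepancy of permutations. In *SODA*. arXiv:1007.2170.

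M. R. Garey and D. S. Johnson. 1979. *Computers and Intractability*. Freeman.

R. Hoberg and T. Rothvoss. 2017. A logarithmic additive integrality gap for bin packing. In *SODA*. arXiv:1503.08796.

A. Inoue and Y. Kobayashi. 2022. An additive approximation scheme for the Nash social welfare maximization with identical additive valuations. arXiv:2201.01419.

K. Jansen, K.-M. Klein, and J. Verschae. 2016. Closing the gap for makespan scheduling via sparsification techniques. arXiv:1604.07153.

K. Jansen, F. Ohnesorge, and B. Schumacher. 2026. A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328.

N. Karmarkar and R. M. Karp. 1982. An efficient approximation scheme for the one-dimensional bin-packing problem. In *FOCS*.

L. Lovász, J. Spencer, and K. Vesztergombi. 1986. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*.

J. M. Valério de Carvalho. 1999. Exact solution of bin-packing problems using column generation and branch-and-bound. *Annals of Operations Research*.

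## Appendix A Notation

- $p(A)$: total size of a set of items $A$
- $\mu,\nu$: mean load before and after anchors are formed
- $\sigma_d$: size scale at depth $d$
- $s(v)$: size of a tree node $v$
- $L(v)$: load of the group whose tree contains $v$
- $r(v)=L(v)-s(v)$: load of that group outside $v$
- $t(v)$: position of $v$ in its layer
- $\mathcal D_j$: the $2^j$ intervals $[i2^{-j},(i+1)2^{-j})$ that partition $[0,1)$

A *balancing step* replaces two loads by two loads that have the same sum and lie between them. It never increases a convex cost and never decreases $L_{\min}$.

## Appendix B Deferred proofs

### B.1 Stability and the linear program

*Proof of Lemma 1.* Process the ordinary items once, in nonincreasing order of size. Remove the current item and put it into a group that is now lightest. This either changes nothing or is a balancing step.

Consider a final group $i$ that contains ordinary items. The one processed last is a smallest one. Let its size be $p$. Just after it was placed, $L_i-p\le L_{\min}$. No later item was placed in group $i$, so $L_i$ did not increase afterwards, and $L_{\min}$ did not decrease. The inequality therefore holds at the end for this item, and hence for the larger ones. $\square$

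*Proof of Lemma 2.* (a) If a word violates stability, moving it to a lightest group increases the entropy, by strict concavity. So an optimal grouping is stable.

Suppose that words $1,\dots,r$ are alone and $r<k$. The other groups have mean frequency $\lambda_r$, so the least group frequency is at most $\lambda_r<F_{r+1}$. Any word sharing a group with word $r+1$ would then violate stability. The claim follows by induction.

(b) Stability gives $L_{\max}\le L_{\min}+1$, so all loads lie in $[\mu-1,\mu+1]$. If a heaviest group has at least two items, its smallest item gives $L_{\min}\ge L_{\max}/2\ge\mu/2$. Otherwise $L_{\max}\le1\le\mu$, and all loads equal $\mu$. $\square$

*Proof of Lemma 3.* Build an acyclic network whose vertices are the multiples of $1/Q$ in $[0,\mu+1]$, together with a sink. For each item $j$ of size $p_j$, add a zero-cost arc labelled $j$ from $x$ to $x+p_j$ whenever both are vertices. From each $x$, add an arc of cost $\psi(x)$ to the sink.

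By linear programming, find a cheapest flow from $0$ to the sink whose value is the number of groups and whose total on the arcs of each label is $1$. By Lemma 1, some optimal assignment is stable and so has loads at most $\mu+1$. It gives a feasible flow, so our flow costs at most OPT.

Decompose the flow into at most $P$ paths $\pi$ with weights $y_\pi$, where $P$ is the number of arcs. Each path is a multiset of items of total size at most $\mu+1$. Let $N$ be the least power of two with $N\ge P(\mu+1)$, and fill $\lfloor Ny_\pi\rfloor$ groups according to each path $\pi$.

The number of unfilled groups is the sum of the fractional parts of the $Ny_\pi$. The unused copies have total size at most $P(\mu+1)$, and there are none if no group is unfilled. Put them into the unfilled groups arbitrarily. Since $|\psi(x)-\psi(0)|\le x$ for $x\ge0$, the cost is at most $N\cdot\mathrm{OPT}+2P(\mu+1)$. $\square$

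### B.2 Anchors

An *anchored instance* with $M$ groups has ordinary items with sizes in $\{1/Q,\dots,1\}$ and $2M$ *anchors* with sizes in $\{0,1/Q,\dots,1\}$. In an assignment of this instance or of its double, every group must receive exactly two anchors. Anchors count as fixed items in Lemma 1.

**Lemma 5.** *In the setting of Lemma 4, one can compute in polynomial time an anchored instance $\mathcal I'$ with $M$ groups and mean load $\nu\le\min\{\mu,4M^3+3\}$, an admissible cost function for it, and an assignment of $2\cdot\mathcal I'$ of cost at most $W+4$. Every assignment of $\mathcal I'$ unpacks to an assignment of $\mathcal I$ of the same cost.*

*Proof.* Stabilize the given assignment, so that all $2M$ loads lie in $[\mu-1,\mu+1]$. We construct disjoint sets $A_1,\dots,A_{2M}$ of items of $\mathcal I$. An item with both copies in group $i$ goes to $A_i$.

For each pair of groups $i\ne i'$, take the items with one copy in each. Sort them by size and pair off neighbours. The size differences within the pairs sum to at most $1$, so fewer than $M^2$ of them exceed $1/M^2$. Set those pairs aside, together with the unpaired item if there is one. This sets aside at most $2M^2$ items.

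From each remaining pair, put one item into $A_i$ and the other into $A_{i'}$. Give the larger item to the side that has so far received less from these pairs. The two totals then differ by at most $1/M^2$ throughout.

Now place both copies of every item of $A_i$ in group $i$, and leave the copies of the set-aside items where they were. Each load changes by at most $2M/M^2=2/M$, so the cost rises by at most $4$. The set-aside copies in any group have total size at most $4M^3$. Hence $\Lambda=\min_ip(A_i)$ satisfies

$$2\Lambda\ge\mu-3-4M^3.$$

While $p(A_i)>\Lambda+1$, remove an item from $A_i$, keeping its two copies in group $i$. Afterwards $p(A_i)\in[\Lambda,\Lambda+1]$ for all $i$.

Replace each $A_i$ by an anchor of size $p(A_i)-\Lambda$, and replace $\psi(x)$ by $\psi(x+2\Lambda)$. A group with two anchors has the same cost before and after unpacking. The new mean load is $\nu=\mu-2\Lambda$. $\square$

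From now on we work with $\mathcal I'$ and write $\psi$ for the shifted cost function.

### B.3 Trees

Take a stable assignment of $2\cdot\mathcal I'$. A group with an ordinary item has load at most $L_{\min}+1$, and any other group has load at most $2$. So all loads lie in $[L_{\min},L_{\min}+2]$, and $L_{\min}\le\nu$.

Let $D\ge1$ be least with $3^D\ge\nu+2$, and put $\sigma_d=\min\{1,2^{D-d}\}$. Let $Z$ be least with $\sigma_{Z+1}<1/Q$. Then $D\le Z\le D+\log_2Q$.

To *deal* a collection of items is to put them one by one into the currently smallest of three initially empty bundles. If the items have size at most $\sigma$, the three bundles differ by at most $\sigma$. Each is therefore within $2\sigma/3$ of a third of the total.

Each group is turned into a tree whose nodes are *bundles* and *leaves*.

- The root is a bundle at depth $0$ that holds the whole group. Its children are two leaves holding the anchors and three bundles obtained by dealing the ordinary items.
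- A bundle at depth $1\le d\le Z$ has three leaves as children. Each of its items of size greater than $\sigma_{d+1}$ occupies one leaf, and unused leaves are empty and have size $0$. If $d<Z$, the remaining items are dealt into three child bundles. If $d=Z$, no items remain.

We check that three leaves suffice. A bundle at depth $d$ holds only items of size at most $\sigma_d$. For $1\le d<D$, none of them exceeds $\sigma_{d+1}=1$.

Let $o\in[L_{\min}-2,L_{\min}+2]$ be the total ordinary size of the group. By induction, each bundle at depth $1\le d\le D$ has size within $1$ of $o/3^d$. In particular, bundles at depth $D$ have size at most $2$.

For $d\ge D$, a bundle of size at most $2\sigma_d$ has at most three items larger than $\sigma_{d+1}=\sigma_d/2$. Its child bundles have size at most $2\sigma_d/3+2\sigma_{d+1}/3=2\sigma_{d+1}$. So the construction is well defined.

All trees have the same shape, with $O(3^Z)=O((\nu+2)Q^2)$ nodes. A *layer* is the set of all bundles, or of all leaves, at one depth, taken over all $2M$ trees. Every layer has even cardinality. At depth $d\ge1$ the following hold.

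- **(T1)** Each tree has at most $3^d$ nodes in a layer.
- **(T2)** The sizes in a layer lie in an interval of length $4\sigma_d$.
- **(T3)** In a layer of leaves, every size occurs an even number of times.

For (T2), bundles at depth $d\le D$ span at most $4/3^d+2\le4$. Deeper bundles have size at most $2\sigma_d$, and leaves have size at most $\sigma_{d-1}\le2\sigma_d$.

For (T3), the layer of an ordinary item is determined by its size, and the anchors form the leaf layer at depth $1$. So both copies of any item lie in the same layer. The number of empty leaves is then even too.

**Lemma 6.** *In polynomial time and without increasing the cost, we can reach a stable assignment of $2\cdot\mathcal I'$ with the following property. In each layer at depth $d\ge1$, the nodes have positions $t(v)\in[0,1)$ such that $s$ is a nondecreasing function of $t$ and*

$$|s(v)-s(v')|\le11\sigma_d\,|t(v)-t(v')|,\qquad|L(v)-L(v')|\le11\,|t(v)-t(v')|.\tag{2}$$

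*Proof.* Stabilize and build the trees. Suppose that two nodes of one layer satisfy $s(v)>s(v')$ and $r(v)>r(v')$. They lie in different groups, because $L(v)>L(v')$. Exchanging their contents is a balancing step that keeps two anchors in each group. It lowers $\sum_iL_i^2$ by

$$2\bigl(s(v)-s(v')\bigr)\bigl(r(v)-r(v')\bigr)\ge2/Q^2 .$$

Make the exchange, stabilize, rebuild the trees, and repeat. Stabilizing does not raise $\sum_iL_i^2$, which starts at no more than $(2M\nu)^2$. So the process stops after polynomially many rounds.

At the end, $s(v)>s(v')$ implies $r(v)\le r(v')$ within each layer. Set

$$t(v)=\bigl(s(v)/\sigma_d-r(v)-t_0\bigr)/11,$$

where $t_0$ makes the minimum over the layer zero. By (T2), $s/\sigma_d$ spans at most $4$ and $r$ spans at most $6$. Hence $t(v)\in[0,1)$.

If $t(v)\le t(v')$, then $s(v)\le s(v')$ and $r(v)\ge r(v')$. Therefore

$$11\,|t(v)-t(v')|=|s(v)-s(v')|/\sigma_d+|r(v)-r(v')|.$$

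Since $L=s+r$ and $\sigma_d\le1$, this gives (2). $\square$

Fix this assignment and its trees, and let $W'\le W+4$ be its cost.

### B.4 Selection and matching

**Lemma 7.** *Let $U$ be a nonempty set of even cardinality, with costs $b:U\to\mathbb Q$ and between one and seven rational maps $t_a:U\to[0,1)$. One can find in polynomial time $S\subseteq U$ with $|S|=|U|/2$ and $b(S)\le b(U)/2$ such that, for all $a$ and all $j\ge0$,*

$$\sum_{I\in\mathcal D_j}\Bigl|\,|S\cap t_a^{-1}(I)|-\tfrac12|t_a^{-1}(I)|\,\Bigr|\le7\cdot2^j .$$

*Proof.* Let $j_0=\lceil\log_2|U|\rceil$. For $j\ge j_0$ the inequality holds for every $S$. Let $x^{j_0}\in[0,1]^U$ have all coordinates $1/2$.

For $j=j_0-1,\dots,0$, let $x^j$ be an optimal vertex of the following linear program. Minimize $b\cdot x$ over all $x\in[0,1]^U$ that agree with $x^{j+1}$ on its integral coordinates and satisfy

$$x\bigl(t_a^{-1}(I)\bigr)=\tfrac12|t_a^{-1}(I)|\qquad\text{for all }a\text{ and all }I\in\mathcal D_j.$$

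The point $x^{j+1}$ is feasible, so the cost never rises. There are at most $7\cdot2^j$ equations, so $x^j$ has at most $7\cdot2^j$ fractional coordinates.

For $j=0$ all equations read $x(U)=|U|/2$. So $x^0$ has at most one fractional coordinate, and since its sum is an integer it has none. Let $S$ be its support. The vector $x^0$ differs from $x^j$ only on the fractional coordinates of $x^j$, which proves the inequality. $\square$

The costs $b$ are chosen to cancel the first-order effect of rounding. We first define a potential $u$ on nodes. For a root, put $u(v)=\psi(L(v))$. List any other layer as $v_1,v_2,\dots$ in nondecreasing order of $t$, and put

$$u(v_1)=0,\qquad u(v_{i+1})=u(v_i)+\psi'(L(v_i))\bigl(s(v_{i+1})-s(v_i)\bigr).$$

Nodes of equal size in such a layer are consecutive and have equal potential.

Let $v,w$ lie in one layer at depth $d\ge1$, and let $\delta=|t(v)-t(w)|$. Since $s$ is monotone along the list, $u(w)-u(v)=\theta\,(s(w)-s(v))$, where $\theta$ is a convex combination of the values $\psi'(L(v'))$ at nodes $v'$ from $v$ to $w$. By (2) and admissibility, every real $\xi$ satisfies

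$$\psi'(\xi)\bigl(s(w)-s(v)\bigr)\le u(w)-u(v)+11\sigma_d\,\delta\,\min\bigl\{2,\ |\xi-L(v)|+11\delta\bigr\}.\tag{3}$$

For a bundle $v$, define $b(v)=u(v)-\sum_{v'\text{ child of }v}u(v')$. We select half of each layer as follows.

- In a layer of bundles, apply Lemma 7 with these costs. The maps are the position of the bundle itself (omitted for roots) and the positions of its first, second, …, last child. There are at most seven maps.
- In a layer of leaves, select every second node of the list.

By (T3), the selected leaves contain exactly half of the occurrences of each size in their layer. After renaming items of equal size within a layer, they hold exactly one copy of every item of $\mathcal I'$. They also carry exactly half of the potential of the leaves. Hence

$$\sum_{\text{selected bundles}}b+\sum_{\text{selected leaves}}u\ \le\ \frac12\Bigl(\sum_{\text{bundles}}b+\sum_{\text{leaves}}u\Bigr)=\frac12\sum_{\text{roots}}u=\frac{W'}2 .\tag{4}$$

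Call a node *requested* if its parent is selected. In each layer at depth at least $1$, exactly half of the nodes are requested and exactly half are selected. A node that is both is counted once in each role.

**Lemma 8.** *In each layer at depth at least $1$, one can find in polynomial time a bijection from requested nodes $v$ to selected nodes $w$ with the following property. For every $x\in(0,1]$, at most $28/x$ pairs $(v,w)$ have length $\delta=|t(v)-t(w)|\ge x$. Consequently, for $y\ge1$, any set of at most $y$ pairs of the layer has total length at most $28(1+\log y)$.*

*Proof.* A parent has at most three children in the layer. By Lemma 7, the counts of requested nodes in the intervals of $\mathcal D_j$ deviate from half of the layer's counts by at most $21\cdot2^j$ in total. For selected nodes the deviation is at most $7\cdot2^j$ in a layer of bundles, and at most $2^j/2$ in a layer of leaves. So the requested and selected counts differ by at most $28\cdot2^j$ in total.

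Start at the least $j$ for which $2^j$ is at least the cardinality of the layer, and go down to $j=0$. At each level, match as many unmatched requested and selected nodes as possible inside each interval of $\mathcal D_j$.

After level $j$, at most $28\cdot2^j$ nodes are unmatched. So at most $14\cdot2^j$ pairs have length at least $2^{-j}$. For levels finer than the starting one this bound is trivial. Taking the least $j$ with $2^{-j}\le x$ proves the first claim. The $i$-th longest pair then has length at most $28/i$, and summing proves the second. $\square$

### B.5 Proof of Lemma 4

**The new groups.** Start a new group at each of the $M$ selected roots. Whenever a bundle is placed in a group, place the partners of all its children in the same group. By induction on depth, every selected node is placed exactly once. The new trees have the same shape as the old ones, so each has two anchors. Their leaves therefore define an assignment of $\mathcal I'$. Every matched pair belongs to one new group, and all steps take polynomial time.

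Let $L_i^0$ be the old load of the root of new group $i$. Define

$$L_i^d=L_i^0+\sum\bigl(s(w)-s(v)\bigr),$$

where the sum runs over the pairs $(v,w)$ of group $i$ at depths at most $d$. The size of a bundle is the sum of the sizes of its children. So the true load of the new group is $L_i^{Z+1}$.

**The cost of one depth.** By the mean value theorem, some $\xi_{i,d}$ between $L_i^{d-1}$ and $L_i^d$ satisfies

$$\psi(L_i^d)-\psi(L_i^{d-1})=\sum_{(v,w)\text{ in group }i\text{ at depth }d}\psi'(\xi_{i,d})\bigl(s(w)-s(v)\bigr).\tag{5}$$

Let $\beta_{i,d}$ be the greatest length of a pair of group $i$ at depth at most $d$. By (T1) there are at most $\sum_{e=1}^d2\cdot3^e\le3^{d+1}$ such pairs. So (2) gives

$$|\xi_{i,d}-L_i^0|\le33\cdot3^d\beta_{i,d}.$$

Consider a pair $(v,w)$ of group $i$ at depth $d$. The node $v$ has the same value of $L$ as its old parent. That parent is either the root of new group $i$ or the selected member of a pair of group $i$ at depth $d-1$. Applying (2) along this chain gives

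$$|L(v)-L_i^0|\le11(d-1)\beta_{i,d}.$$

Since $\delta\le\beta_{i,d}$ and $d\le3^d$, we obtain $|\xi_{i,d}-L(v)|+11\delta\le44\cdot3^d\beta_{i,d}$.

Now insert (3) into (5), and sum over groups and depths. The new cost is at most

$$\sum_{\text{selected roots}}u+\sum_{\text{pairs}}\bigl(u(w)-u(v)\bigr)+22\sum_{d=1}^{Z+1}\sigma_dE_d,\tag{6}$$

where

$$E_d=\sum_i\ \sum_{\text{pairs of group }i\text{ at depth }d}\delta\cdot\min\{1,\ 22\cdot3^d\beta_{i,d}\}.$$

The nodes $w$ range over all selected non-root nodes, and the nodes $v$ range over all children of selected bundles. So the first two sums of (6) add up to the left side of (4), which is at most $W'/2$.

**Bounding $E_d$.** For $x\in(0,1]$, let $G(x)$ be the set of groups with $\beta_{i,d}\ge x/(22\cdot3^d)$. Then

$$E_d=\int_0^1\ \sum_{i\in G(x)}\ \sum_{\text{pairs of group }i\text{ at depth }d}\delta\ \,dx .$$

Each group in $G(x)$ contains a pair of length at least $x/(22\cdot3^d)$ in one of at most $2d$ layers. By Lemma 8,

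$$|G(x)|\le2d\cdot28\cdot22\cdot3^d/x=1232\,d\,3^d/x .$$

By (T1), these groups contain at most $1232\,d\,9^d/x$ pairs in each of the at most two layers at depth $d$. The second part of Lemma 8 now gives

$$E_d\le\int_0^1 56\Bigl(1+\log\frac{1232\,d\,9^d}x\Bigr)dx=O(d).$$

**Summing up.** We have $\sum_{d\ge1}d\,\sigma_d=O(D^2)$. So (6) is at most $W'/2+O(D^2)$, where $W'\le W+4$. Since $\nu\le\min\{\mu,4M^3+3\}$, we have $D=O(\log(2+\min\{M,\mu\}))$. Unpacking the anchors by Lemma 5 gives the required assignment of $\mathcal I$. $\square$
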